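\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Cov}{Cov}

\title{Avoiding Support Collapse of Deep Gaussian Processes with Polynomial Kernels: A Fifth-Power Law for the Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Gaussian processes with polynomial kernels tend to collapse or to blow up as their depth grows. We ask when there is any choice of hyperparameters that prevents this. For $\ell$ layers of width $n$ that share a kernel of degree $d\geq 2$, we prove that a non-constant infinite-depth limit can be obtained if and only if $n$ is at least of order $\ell^5$. We find all tunings that achieve this and all limits. The limits are mixtures of Gaussian processes whose kernel is a Lavaurs map, an object from complex dynamics, with a normally distributed phase of variance proportional to $\lim \ell^5/n$. If every layer is tuned separately then the critical exponent drops from five to three.
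\end{abstract}

\section{Introduction}
A deep Gaussian process (DGP) is a composition of independent Gaussian processes (GPs) \cite{DL13}. Such priors often degenerate when the number of layers is large \cite{DUV14,DUN18}. For the Gaussian kernel, \cite{KM26} recently located the exact bandwidth above which the prior collapses to constants. Below it they obtain a non-Gaussian limit, which is exchangeable and so retains no information on the position of the inputs. At fixed depth, wide DGPs approach ordinary GPs \cite{PC21}. For dot-product kernels the infinite-width kernel is an iterated generating function, a point of view developed in \cite{LT22}. When depth and width grow together, the familiar regime has width proportional to depth. It is the right one for linear layers \cite{HN20} and for layers that are made asymptotically linear \cite{LNR22}.

Polynomial kernels were taken up by Chernobrovkina and Gr\"unew\"alder \cite{CG25}. They consider scalar layers and argue that, without careful tuning, the prior concentrates near zero or on very large functions. This leaves open whether a successful tuning \textit{exists}. A kernel $\sigma^2(\langle x,y\rangle+c)^d$ has only two hyperparameters, and these have to keep the outputs bounded while keeping different inputs apart.

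In this paper, we show that for $d\geq2$ the answer is decided by the width $n$ of the layers. Our main result, Theorem \ref{thm:main}, concerns $\ell$ layers that share hyperparameters $\sigma,c$, which may depend on $\ell$. Put
\begin{equation}\label{eq:param}
b=\frac{d-1}{2d},\qquad q=\frac{c}{d-1},\qquad \lambda=\sigma^2q^{d-1}d^d .
\end{equation}
The DGP converges on the unit ball to a non-constant process if and only if
\begin{equation}\label{eq:tuning}
\frac{\ell^5}{n}\to\tau\in[0,\infty),\qquad q\to q_\infty\in[1,\infty),\qquad
\theta_\ell:=\ell-\frac{\pi}{\sqrt{b(\lambda-1)_+}}\to\theta\in\R .
\end{equation}
The limit is then a GP with the random kernel
\begin{equation}\label{eq:limit}
q_\infty L_\Theta\bigl(\langle x,y\rangle/q_\infty\bigr),\qquad
\Theta\sim N\Bigl(\theta,\frac{3b^2\tau}{4\pi^4}\Bigr),
\end{equation}
where $L_\theta$ is the Lavaurs map with phase $\theta$ of the polynomial $(1+(z-1)/d)^d$.

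Theorem \ref{thm:width} describes narrower DGPs. If $n=o(\ell^5)$ then, uniformly over all tunings, the outputs at two inputs are with high probability either huge or almost equal. If each layer has its own hyperparameters then the same holds for $n=o(\ell^3)$, whereas a good tuning exists when $n/\ell^3\to\infty$. In particular, no tuning helps the scalar layers of \cite{CG25} when they have a common degree $d\geq2$.\footnote{We do not use \cite[Thm 1]{CG25}. The exponents in a composition of monomials $Y_ix^{d_i}$ are products of the degrees, while that theorem is stated with their sums.}

Several ingredients come from other fields. Lavaurs maps describe the slow passage of an orbit past a fixed point that has just disappeared \cite{LAV89,DOU94}. The closest result to our convergence statement is \cite{AB26}. There, step-dependent perturbations of order $\ell^{-3}$ are shown to shift the phase by a $\sin^2$-weighted average, and random perturbations lead to a deterministic phase. We meet the same weights, but our noise is of order $\ell^{-5/2}$, depends on the state, and survives in the limit. Random perturbations of a M\"obius map are considered in \cite{HSV26}.\footnote{Theorem D of \cite{HSV26} asserts a deterministic limit for a range of noise sizes that includes the order $\ell^{-5/2}$. It concerns a different map and we do not use it. The variance found in Section \ref{sec:clt} suggests that it requires noise of smaller order.} The scales behind the exponents three and five appear in passage times of one-dimensional diffusions near a saddle-node \cite{LLB03,HS21}, and half-stable fixed points of kernel recursions are discussed in \cite{RYH22}. These works analyze a given dynamical system. Our lower bounds have to cover all hyperparameters at once. For this we combine a change of measure in the spirit of \cite{CHA19} with a noisy version of the survival bounds for branching processes in varying environments \cite{AGR75}.

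Section \ref{sec:prelim} fixes the notation. Section \ref{sec:infinite} treats infinite width, where there is no noise and the origin of the Lavaurs map is easy to see. Section \ref{sec:main} derives the two theorems and Section \ref{sec:discussion} discusses them. Appendix \ref{app:sens} proves two estimates used in the lower bounds, and Appendix \ref{app:further} contains two further arguments for layer-dependent hyperparameters.

\subsection{Preliminaries}\label{sec:prelim}
The degree $d\geq2$ is fixed throughout. For $x,y\in\R^m$ we use the normalized inner product $\langle x,y\rangle=m^{-1}\sum_jx_jy_j$ and $|x|^2=\langle x,x\rangle$. We write $B=\{x\in\R^{n_0}:|x|<1\}$ for the unit ball of the input space. The DGP of depth $\ell$ and width $n$ is $F_\ell=g_\ell\circ\dots\circ g_1$, where $g_1,\dots,g_{\ell-1}$ take values in $\R^n$ and $g_\ell$ in $\R$. All coordinates of all layers are independent zero mean GPs, and those of $g_i$ have kernel
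\[
k_i(x,y)=\sigma_i^2(\langle x,y\rangle+c_i)^d,\qquad \sigma_i>0,\ c_i\geq0 .
\]
The hyperparameters are \textit{shared} if $\sigma_i=\sigma$ and $c_i=c$ for all $i$. Width and hyperparameters may depend on $\ell$. Limits are taken as $\ell\to\infty$, and all arguments apply equally along subsequences. Convergence of processes means convergence of finite-dimensional distributions. A process $F$ is \textit{non-constant} if $\Pr(F(x)\neq F(y))>0$ for some $x,y$.

Let $X_0(x)=x$, $X_i=g_i\circ X_{i-1}$ and
\[
Q_i(x,y)=\langle X_i(x),X_i(y)\rangle,\qquad K_i=\sigma_i^2(Q_{i-1}+c_i)^d .
\]
Given $g_1,\dots,g_{i-1}$, the coordinates of $X_i$ are independent GPs with kernel $K_i$. For $i<\ell$, the conditional mean of $Q_i$ is therefore $K_i$ and its conditional covariance is
\begin{equation}\label{eq:cov}
\Cov\bigl(Q_i(x,y),Q_i(x',y')\bigr)=\frac{K_i(x,x')K_i(y,y')+K_i(x,y')K_i(y,x')}{n}.
\end{equation}
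The conditional fourth central moment of $Q_i(x,y)$ is $O(K_i(x,x)^2K_i(y,y)^2/n^2)$. For a fixed input we have $Q_i(x,x)=\chi_iK_i(x,x)$, where $\chi_1,\dots,\chi_{\ell-1}$ are i.i.d.\ with law $\chi^2_n/n$. By the fourth moment bound,
\begin{equation}\label{eq:chi}
\Pr(|\log\chi_i|>\epsilon)\leq Cn^{-2}\epsilon^{-4},\qquad 0<\epsilon\leq1 .
\end{equation}

For shared hyperparameters with $c>0$, the parameters \eqref{eq:param} give
\[
K_i/q=\lambda f(Q_{i-1}/q),\qquad f(z)=\Bigl(1+\frac{z-1}{d}\Bigr)^d .
\]
We write $f^k$ for the $k$-th iterate of $f$. On $[-1,\infty)$ the map $f$ is increasing and strictly convex, $f(0)\geq1/4$, and $f(1+v)=1+v+bv^2+b_3v^3+O(v^4)$ with $b_3=\binom d3d^{-3}$. Put
\[
\varphi(z)=-\frac{1}{b(z-1)}+\nu\log|z-1|,\qquad \nu=1-\frac{b_3}{b^2}.
\]
We use the classical existence of Fatou coordinates (see \cite[\S10]{MIL06} and \cite[Sec.~2]{AB26}). There are a strictly increasing analytic function $\Phi:(-1,1)\to\R$ and an increasing analytic bijection $\Psi:\R\to(1,\infty)$ such that
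\[
\Phi(f(z))=\Phi(z)+1,\qquad f(\Psi(s))=\Psi(s+1),
\]
and such that $\Phi(z)$ and $\Psi^{-1}(z)$ both equal $\varphi(z)+o(1)$ as $z\to1$. The \textit{Lavaurs map} with phase $\theta$ is
\[
L_\theta(z)=\Psi(\Phi(z)+\theta),\qquad -1<z<1 .
\]

\section{Iterated Kernels at Infinite Width}\label{sec:infinite}
At infinite width $Q_i$ equals $K_i$, so each entry of $K_i/q$ follows the recursion $z_{k+1}=\lambda f(z_k)$. For $\lambda$ slightly above one, the orbit approaches the point $1$, creeps past it, and then escapes. Condition \eqref{eq:tuning} places the last layer at the moment of escape. This is a real version of Lavaurs' theorem \cite{LAV89,DOU94}. We include a proof because our perturbation is multiplicative and because we need the speed of the orbit later.

Let $h=\lambda-1$, and assume that $\theta_\ell\to\theta\in\R$ and $z_0\to z\in(-1,1)$. Then $h\sim\pi^2/(b\ell^2)$. The speed $V(w)=\lambda f(w)-w$ is at least $h/4$ on $[-1,\infty)$ once $h\leq 1$. For $w=1+v$ in a small fixed neighborhood $U$ of $1$, and with $P=h+bv^2$,
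\[
V=P+hv+b_3v^3+O(P^2),\qquad \frac1V=\frac1P-\frac{hv+b_3v^3}{P^2}+O(1),\qquad (V')^2=O(V).
\]
We measure time by
\[
T(w)=\int_1^w\frac{du}{V(u)}+\frac12\log V(w).
\]
For $0\leq s\leq1$ we have $V(w+sV(w))/V(w)=1+sV'(w)+O(V(w))$. One step of the recursion thus increases the integral by $1-V'/2+O(V)$ and the logarithmic term by $V'/2+O(V)$. Summing over the steps gives
\begin{equation}\label{eq:clock}
T(z_{k'})-T(z_k)=k'-k+O(z_{k'}-z_k)\qquad\text{if } k\leq k' \text{ and } z_k,z_{k'}\in U .
\end{equation}
Integrating the expansion of $1/V$ yields, with a constant $C_h$ that does not depend on $v$,
\begin{equation}\label{eq:T}
T(1+v)=\frac{\arctan(v\sqrt{b/h})}{\sqrt{bh}}+\frac\nu2\log\frac Pb+C_h+O\Bigl(|v|+\frac hP\Bigr).
\end{equation}
When $v$ stays away from zero, the first two terms add up to $\pm\pi/(2\sqrt{bh})+\varphi(1+v)+o(1)$, where the sign is that of $v$.

Fix a large $k$ and a small $\eta>0$. Then $z_k\to z':=f^k(z)$. Let $k'$ be the first index with $z_{k'}\geq1+\eta$. Any subsequence has a further one along which $z_{k'}\to z''\in[1+\eta,f(1+\eta)]$. By \eqref{eq:clock} and \eqref{eq:T},
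\[
\ell-k'=\theta+(\varphi(z')-k)-\varphi(z'')+O(z''-z')+o(1).
\]
We may therefore also assume that $\ell-k'$ is a constant $r$. For each fixed $j\geq0$ we then have $z_{\ell-j}\to\Psi(\Psi^{-1}(z'')+r-j)$. The last display shows that $\Psi^{-1}(z'')+r$ is arbitrarily close to $\Phi(z)+\theta$ if $k$ is large and $\eta$ is small. Hence
\begin{equation}\label{eq:lavaurs}
z_{\ell-j}\to L_{\theta-j}(z)\qquad\text{for every fixed } j\geq0 .
\end{equation}
Next, let $k/\ell\to t\in(0,1)$. The orbit is increasing, so \eqref{eq:lavaurs} implies $z_k\to1$. Equations \eqref{eq:clock} and \eqref{eq:T} give $\arctan((z_k-1)\sqrt{b/h})\to\pi t-\pi/2$. Consequently,
\begin{equation}\label{eq:speed}
h/V(z_k)\to\sin^2(\pi t).
\end{equation}

By \eqref{eq:lavaurs}, $L_\theta$ is a pointwise limit on $(-1,1)$ of polynomials with non-negative coefficients. It is therefore a power series with non-negative coefficients and defines a kernel. Its radius of convergence is one, since $L_\theta(z)\to\infty$ as $z\uparrow1$. The identities $L_\theta=L_{\theta-k}\circ f^k$ show that all coefficients are strictly positive.

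\section{Limit Distributions at Finite Width}\label{sec:main}
At finite width each layer perturbs the orbit by about $n^{-1/2}$. For most of the passage the speed is of order $\ell^{-2}$, so one perturbation shifts the escape by about $\ell^2n^{-1/2}$ layers. The $\ell$ shifts together have a variance of order $\ell^5/n$. We first make this precise and then show that no other choice of shared hyperparameters does better.

\subsection{An Application of the Martingale Central Limit Theorem}\label{sec:clt}
Assume \eqref{eq:tuning} and fix finitely many inputs in $B$. For each pair $(x,y)$ of them, including those with $x=y$, let
\[
Z_k=Q_k(x,y)/q,\qquad \xi_k=(Q_k(x,y)-K_k(x,y))/q ,
\]
so that $Z_{k+1}=\lambda f(Z_k)+\xi_{k+1}$. Let $z_k$ be the noiseless orbit with $z_0=Z_0\to z:=\langle x,y\rangle/q_\infty$, and put $V_k=V(z_k)$. Let $\cG_k$ be the event that $K_k(u,u)\leq2q$ for all of the inputs $u$. It is determined by $g_1,\dots,g_{k-1}$. We compare the time shift $e_k$ with the martingale $N_k$, where
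\[
e_k=\frac{Z_k-z_k}{V_k},\qquad N_k=\sum_{i=1}^k\frac{\xi_i\mathbf 1_{\cG_i}}{V_i}.
\]
By \eqref{eq:cov} and $V_i\geq h/4$ we have $E(N_{\ell-1}^2)=O(\ell^5/n)=O(1)$. By Doob's inequality, $\max_k|N_k|\leq A$ holds for all pairs outside an event of probability $O(A^{-2})$. We fix $A\geq1$ and work where this bound holds.

Fix a large $j$. By \eqref{eq:lavaurs},
\begin{equation}\label{eq:length}
\sum_{k=j}^{\ell-j}V_k=z_{\ell-j+1}-z_j\to L_{\theta-j+1}(z)-f^j(z)\leq\epsilon_j ,
\end{equation}
where $\epsilon_j\to0$ as $j\to\infty$ and $\epsilon_j$ is the same for all pairs. Taylor's formula gives $V_{k+1}=\lambda f'(z_k)V_k+O(V_k^2)$, and in particular $V_{k+1}\geq V_k/2$ for $j\leq k<\ell-j$. For these $k$, and as long as $|Z_k|\leq2$, a second application of Taylor's formula gives
\[
e_{k+1}=e_k+\frac{\xi_{k+1}}{V_{k+1}}+O\bigl((1+e_k^2)V_k\bigr).
\]
The variables $e_j$, $N_j$ and $N_{\ell-1}-N_{\ell-j}$ tend to zero in probability, because they involve a fixed number of layers at which the speed is bounded below. If $j$ is large in terms of $A$, then the bounds $|e_k|\leq A+1$ for all pairs imply $|Z_k|\leq2$ and the event $\cG_{k+1}$. Induction on $k$, simultaneously for all pairs, and \eqref{eq:length} now show that
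\begin{equation}\label{eq:track}
\max_{j\leq k\leq\ell-j}|e_k-N_k|\leq CA^2\epsilon_j+o_P(1).
\end{equation}
Since $A$ is arbitrary, it follows that $K_k(x,y)/q\to1$ in probability when $k/\ell\to t\in(0,1)$.

The noise of the last $j$ layers vanishes in the limit, so $K_\ell(x,y)/q=f^j(Z_{\ell-j})+o_P(1)$. By \eqref{eq:lavaurs} we have $Z_{\ell-j}=w+e_{\ell-j}(f(w)-w)+o_P(1)$ with $w=L_{\theta-j}(z)$. The expansion $\Psi^{-1}=\varphi+o(1)$ gives
\[
\Psi^{-1}\bigl(w+e(f(w)-w)\bigr)-\Psi^{-1}(w)\to e\qquad\text{as } w\downarrow1,
\]
uniformly for bounded $e$. We use \eqref{eq:track} and let first $\ell$, then $j$, and then $A$ tend to infinity. This yields
\begin{equation}\label{eq:phase}
K_\ell(x,y)/q-\Psi\bigl(\Phi(z)+\theta+N_{\ell-1}\bigr)\to0\quad\text{in probability.}
\end{equation}

It remains to find the joint limit of the martingales. For two pairs of inputs, the second marked by primes, the predictable covariation is
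\[
\frac{\ell}{nh^2}\cdot\frac1\ell\sum_{k=1}^{\ell-1}\frac{h^2}{V_kV_k'}\;n\,E(\xi_k\xi_k'\mid g_1,\dots,g_{k-1})\,\mathbf 1_{\cG_k}.
\]
The summands are uniformly bounded. By \eqref{eq:cov} and \eqref{eq:speed} they converge in probability to $2\sin^4(\pi t)$ when $k/\ell\to t\in(0,1)$. So the covariation converges in $L^1$ to
\[
\frac{b^2\tau}{\pi^4}\int_0^12\sin^4(\pi t)\,dt=\frac{3b^2\tau}{4\pi^4},
\]
whichever two pairs were chosen. The fourth moments of the increments sum to $O(\ell^9/n^2)\to0$. By the martingale central limit theorem \cite[Cor.~3.1]{HH80}, the variables $N_{\ell-1}$ of all pairs converge jointly to \textit{one and the same} centered normal variable with this variance. Given $K_\ell$, the process $F_\ell$ is a GP with kernel $K_\ell$. Together with \eqref{eq:phase} this proves the following statement.

\begin{proposition}\label{prop:suff}
For shared hyperparameters that satisfy \eqref{eq:tuning}, the kernel $K_\ell$ converges on $B\times B$ to the random kernel \eqref{eq:limit}, and $F_\ell$ converges on $B$ to the corresponding mixture of zero mean GPs.
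\end{proposition}

\subsection{Lower Bounds on the Width}\label{sec:lower}
We now allow arbitrary hyperparameters. For two inputs $x,y$ and $M\geq1$, the DGP has neither blown up nor collapsed on the event
\begin{equation}\label{eq:A}
\cA=\bigl\{|F_\ell(x)|<M,\ |F_\ell(y)|<M,\ |F_\ell(x)-F_\ell(y)|>1/M\bigr\}.
\end{equation}
For $R>1$, its counterpart for the kernel is
\[
\cE=\cE(x,y)=\Bigl\{\tfrac1R\leq K_\ell(x,x)\leq R,\ \ K_\ell(y,y)\leq K_\ell(x,x),\ \ K_\ell(x,y)\leq\bigl(1-\tfrac1R\bigr)K_\ell(x,x)\Bigr\}.
\]
Condition on $K_\ell$, and suppose that $K_\ell(y,y)\leq K_\ell(x,x)$ and that $\cE$ fails. Then either $F_\ell(x)$ has variance above $\sqrt R$, or $F_\ell(x)-F_\ell(y)$ has variance at most $4/\sqrt R$. Bounding the normal density in the first case and using Chebyshev's inequality in the second, we get
\begin{equation}\label{eq:reduce}
\Pr(\cA)\leq\Pr(\cE(x,y))+\Pr(\cE(y,x))+4M^2R^{-1/4}.
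\end{equation}
To show that $\Pr(\cA)\to0$ uniformly, it is thus enough to show this for $\Pr(\cE)$ with $R$ fixed. Since $F_\ell$ is continuous, Fatou's lemma lets us assume $x,y\neq0$. The estimates \eqref{eq:tilt} and \eqref{eq:sep} below need only $K_1(x,x)>0$.

The recursion
\[
\log K_{i+1}(x,x)=\log\sigma_{i+1}^2+d\log\bigl(e^{\log K_i(x,x)+\log\chi_i}+c_{i+1}\bigr)
\]
shows that $\Lambda=\log K_\ell(x,x)$ is an increasing and jointly convex function of the variables $\log|x|^2,\log\chi_1,\dots,\log\chi_{\ell-1}$. Its partial derivatives are the \textit{sensitivities} $D_0,\dots,D_{\ell-1}$, where
\[
D_i=\mu_i\mu_{i+1}\cdots\mu_{\ell-1},\qquad \mu_i=\frac{d\,Q_i(x,x)}{Q_i(x,x)+c_{i+1}},\qquad D_\ell=1 .
\]
For $1\leq m<\ell$ let $I=\{\ell-m,\dots,\ell-1\}$ and $S=\sum_{i\in I}D_i$. We play three facts against each other.

\paragraph{Moderate outputs require small sensitivities.} Let $s>0$ and $\delta=2(\log R)/s$. Multiply $\chi_i$ by $e^\delta$ for all $i\in I$, and call the resulting value $\Lambda'$. Convexity gives $\Lambda'\geq\Lambda+\delta S\geq\Lambda$. On $\cE\cap\{S>s\}$ we therefore have $\Lambda\leq\log R<\Lambda'$. The latter event has probability $\Pr(\Lambda\leq\log R)-\Pr(\Lambda'\leq\log R)$, which is at most the total variation distance between the two laws of $(\chi_i)$. Their Kullback--Leibler divergence is $mn(\delta+e^{-\delta}-1)/2\leq mn\delta^2/4$. Pinsker's inequality yields
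\begin{equation}\label{eq:tilt}
\Pr(\cE,\ S>s)\leq\frac{\sqrt{mn}\,\log R}{s}.
\end{equation}

\paragraph{Distinct outputs require large sensitivities.} In Appendix \ref{app:sep} we prove that
\begin{equation}\label{eq:sep}
\Pr\Bigl(\cE,\ \sum_{i\in I}\frac1{D_i}>108R\Bigr)\leq C_R\Bigl(\frac{m^2}{n}\Bigr)^{1/4},
\end{equation}
where $C_R$ depends only on $R$. If $\sum_{i\in I}1/D_i\leq108R$ then $S\geq m^2/(108R)$ by the Cauchy--Schwarz inequality.

\paragraph{Sharing costs another factor of $m$.} The Cauchy--Schwarz bound is attained by constant sensitivities, and a shared kernel cannot produce these. In Appendix \ref{app:shared} we prove that there are $\kappa>0$ and $m_0$, depending only on $d$ and $R$, such that for shared hyperparameters and $m\geq m_0$,
\begin{equation}\label{eq:cubic}
\max_{i\in I}|\log\chi_i|\leq m^{-2}\quad\text{and}\quad\sum_{i\in I}\frac1{D_i}\leq108R\qquad\Longrightarrow\qquad S>\kappa m^3 .
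\end{equation}

We can now conclude. By passing to subsequences, we may assume that $n$ is constant or tends to infinity. For constant $n$, Appendix \ref{app:bounded} shows that $\Pr(\cE)\to0$ uniformly. Let $n\to\infty$. For arbitrary hyperparameters, \eqref{eq:tilt} and \eqref{eq:sep} give
\[
\Pr(\cE)=O\Bigl((m^2/n)^{1/4}+(n/m^3)^{1/2}\Bigr).
\]
If $n=o(\ell^3)$ then this tends to zero for $m=\min(\ell-1,\lfloor n^{2/5}\rfloor)$. For shared hyperparameters we can also use \eqref{eq:chi} and \eqref{eq:cubic}, and get
\[
\Pr(\cE)=O\Bigl((m^2/n)^{1/4}+m^9/n^2+(n/m^5)^{1/2}\Bigr).
\]
If $n=o(\ell^5)$ then this tends to zero for $m=\min(\ell-1,\lfloor n^{3/14}\rfloor)$. We have proved the first two parts of the next theorem. The third part is a construction that we give in Appendix \ref{app:construct}.

\begin{theorem}\label{thm:width}
Let $d\geq2$ and $M\geq1$, and let $\cA$ be the event \eqref{eq:A}.
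\begin{enumerate}
\item[(i)] If $n/\ell^5\to0$ then $\Pr(\cA)\to0$, uniformly over all inputs $x,y$ and all shared hyperparameters $\sigma>0$, $c\geq0$.
\item[(ii)] If $n/\ell^3\to0$ then $\Pr(\cA)\to0$, uniformly over all inputs $x,y$ and all layer-dependent hyperparameters $\sigma_i>0$, $c_i\geq0$.
\item[(iii)] If $n/\ell^3\to\infty$ then there are layer-dependent hyperparameters for which $F_\ell$ converges on $\R^{n_0}$ to the zero mean GP with kernel $\exp(\langle x,y\rangle-1)$.
\end{enumerate}
\end{theorem}

\subsection{Classification of the Limits for Shared Hyperparameters}
Suppose that the hyperparameters are shared and that $F_\ell$ converges on $B$ to a non-constant process $F$. We show that \eqref{eq:tuning} holds. There are $x,y\in B$ and $M$ with $\liminf\Pr(\cA)>0$, so $\ell^5/n$ is bounded by Theorem \ref{thm:width}. Also, $K_\ell(u,u)$ is bounded in probability for each $u\in B$, because $F_\ell(u)$ is. Any subsequence has a further one along which
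\[
\ell^5/n\to\tau<\infty,\qquad q\to q_\infty\in[0,\infty],\qquad \theta_\ell\to\theta\in[-\infty,\infty].
\]
By \eqref{eq:reduce} we may assume in addition, after possibly exchanging $x$ and $y$, that $\Pr(\cE)\geq2\eta$ for some fixed $R$ and $\eta>0$. In particular $K_1(x,x)>0$, since otherwise $x=0$, $c=0$ and $K_\ell(x,x)=0$.

On $\cE$ the sensitivity $D_0$ is bounded in probability. For $x=0$ it vanishes. Otherwise take $u\in B$ with $|u|>|x|$ and replace $|x|$ by $|u|$ in $\Lambda$. The result has the law of $\log K_\ell(u,u)$, and by convexity it is at least $-\log R+2D_0\log(|u|/|x|)$ on $\cE$. We combine this with \eqref{eq:chi}, and with \eqref{eq:sep} for $m=\ell-1$. There is then a constant $C\geq1$ such that, for large $\ell$ and with probability at least $\eta$, the event $\cE$ occurs and
\[
D_0\leq C,\qquad \sum_{i=1}^{\ell-1}\frac1{D_i}\leq C,\qquad \max_i|\log\chi_i|\leq\frac1\ell .
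\]

Consider such an outcome, and let $J=\lceil2C^2\rceil$. Among any $J$ of the indices $1,\dots,\ell-1$ there is one with $D_i\geq2C$. Applied to the first $J$ indices, this gives $\mu_j<1$ for some $j<J$. Applied to the last $J$, it gives $\mu_{j'}\geq2^{1/J}$ for some $j'\geq\ell-J$. Hence $c>0$, and the orbit $Z_i=Q_i(x,x)/q$ satisfies $Z_j<1$ and $Z_{j'}\geq1+\delta$ for a fixed $\delta>0$. As $f$ maps $[0,1]$ into itself, this forces $\lambda>e^{-1/\ell}$.

The ratio $f(z)/z$ is strictly increasing on $[1,\infty)$. So for each $\epsilon>0$ and large $\ell$, an orbit that exceeds $1+\epsilon$ grows geometrically from then on, provided that its noise satisfies $\max_i|\log\chi_i|\leq1/\ell$. This has two consequences. First, $q_\infty\geq1$, since $K_\ell(u,u)\to\infty$ in probability for any $u$ with $|u|^2>q_\infty$. Second,
\begin{equation}\label{eq:alive}
\Pr\bigl((1+\delta)q\leq K_\ell(x,x)\leq R\bigr)\geq\eta ,
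\end{equation}
and in particular $q_\infty<\infty$.

For fixed $q$ and $(\chi_i)$, the variance $K_\ell(x,x)$ increases with $\lambda$. We compare with the tunings for which $\theta_\ell$ is a constant $\theta'$, apply Proposition \ref{prop:suff} to them, and let $\theta'\to\pm\infty$. If $\theta=\infty$, this shows that $K_\ell(x,x)\to\infty$ in probability. If $\theta=-\infty$, it shows that $K_\ell(x,x)/q\leq1+o_P(1)$. Both contradict \eqref{eq:alive}. So \eqref{eq:tuning} holds along our subsequence, and $F$ is the mixture in Proposition \ref{prop:suff}.

Finally, $F$ determines $(\tau,q_\infty,\theta)$, so that \eqref{eq:tuning} holds along the whole sequence. Indeed, let $W(u)=q_\infty L_\Theta(|u|^2/q_\infty)$. The characteristic function of $F(u)$ is $t\mapsto E(e^{-t^2W(u)/2})$, and it determines the law of $W(u)$. If $W(0)$ is not constant then $\tau>0$ and $q_\infty$ is the essential infimum of $W(0)$. Otherwise $\tau=0$ and $q_\infty$ is the radius of convergence of $W$ as a power series in $|u|^2$. In both cases the law of $\Theta$ can then be read off from that of $W(0)$. We have arrived at our main result.

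\begin{theorem}\label{thm:main}
Consider DGPs $F_\ell$ of depth $\ell$ and width $n$ whose layers share the kernel $\sigma^2(\langle x,y\rangle+c)^d$, where $d\geq2$ is fixed and $n\geq1$, $\sigma>0$, $c\geq0$ depend arbitrarily on $\ell$. Define $b,q,\lambda$ by \eqref{eq:param}. Then $F_\ell$ converges on $B$ to a non-constant process if and only if
\[
\frac{\ell^5}{n}\to\tau\in[0,\infty),\qquad q\to q_\infty\in[1,\infty),\qquad
\lambda=1+\frac{\pi^2}{b\ell^2}+\frac{2\pi^2\theta+o(1)}{b\ell^3}
\]
for some $\theta\in\R$. In this case the limit is obtained by drawing $\Theta\sim N(\theta,3b^2\tau/(4\pi^4))$ and then a zero mean GP with kernel $q_\infty L_\Theta(\langle x,y\rangle/q_\infty)$. The limit is Gaussian if and only if $\tau=0$.
\end{theorem}

\paragraph{Example ($d=2$):} Here $b=1/4$, $q=c$ and $\lambda=4\sigma^2c$. In the variable $w=\sigma^2(t+c)$, the kernel recursion $t\mapsto\sigma^2(t+c)^2$ becomes $w\mapsto w^2+\sigma^2c$. For fixed $c\geq1$, the successful tunings are
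\[
\sigma^2c=\frac14+\frac{\pi^2}{\ell^2}+\frac{2\pi^2\theta+o(1)}{\ell^3},
\]
so they approach the cusp of the Mandelbrot set from outside. An error of $2\pi^2/\ell^3$ in $\sigma^2c$ has the same effect as one extra layer. The phase has variance $3\tau/(64\pi^4)$. Inserting $\tau=\ell^5/n$, a variance of one corresponds to $n\approx1.2\times10^4$ at depth $30$ and to $n\approx4.8\times10^6$ at depth $100$.

\section{Discussion}\label{sec:discussion}
Tuning can prevent the pathologies of polynomial DGPs, but only when the layers are very wide. The reason is that a single convex function propagates both norms and inner products. To keep two inputs apart, the layers have to amplify small differences, and they then amplify the sampling noise of the norms as well. Inequalities \eqref{eq:tilt} and \eqref{eq:sep} quantify this conflict.

When the tuning succeeds, the support does not collapse at all. All Taylor coefficients of $L_\Theta$ are positive, so the reproducing kernel Hilbert space of \eqref{eq:limit} contains every polynomial, and the limit has full support in the continuous functions on each compact subset of $B$. For $\tau>0$ a trace of the blow-up remains. The function $\Psi$ grows doubly exponentially and $\Theta$ is normal, so $|F(x)|$ has no finite moment of any positive order.

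We have not settled the borderline case $n\asymp\ell^3$ for layer-dependent hyperparameters, and our convergence statements concern finite-dimensional distributions only. It would also be interesting to let the widths and degrees vary between layers, and to understand how a posterior learns the single hidden variable $\Theta$.

\appendix
\section{Bounds on the Sensitivities}\label{app:sens}

\subsection{Proof of \eqref{eq:sep}}\label{app:sep}
We may assume that $m^2\leq n$. Define
\[
t_i=1-\frac{K_i(x,y)}{K_i(x,x)},\qquad u_i=\frac{K_i(y,y)}{K_i(x,x)}-1,\qquad \Delta_i=2t_i+u_i ,
\]
and define $\tilde t_i,\tilde u_i,\tilde\Delta_i$ in the same way from $Q_i$. The Cauchy--Schwarz inequality gives $t_i^2\leq\Delta_i$. Each coordinate of $X_i(x)-X_i(y)$ has conditional variance $\Delta_iK_i(x,x)$. Hence $\tilde\Delta_i=\Delta_i\chi_i''/\chi_i$, where $(\chi_i'')$ is another i.i.d.\ sequence with law $\chi^2_n/n$. It need not be independent of $(\chi_i)$, and when $\Delta_i=0$ we take a fresh copy for $\chi_i''$.

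\paragraph{One layer.} We have
\[
t_{i+1}=1-(1-\mu_i\tilde t_i/d)^d,\qquad u_{i+1}=(1+\mu_i\tilde u_i/d)^d-1\geq\mu_i\tilde u_i .
\]
If $t=1-(1-w)^d$ lies in $[0,3]$ then $dw\geq t+t^2/4$. For $t\leq1$ this follows from $1-w\leq(1-t)^{1/d}$ and the binomial series. For $t>1$ the degree is odd, so $dw\geq3$, and even $dw\geq6$ if $t\geq2$. Put $a_i=D_it_i$, $a_i'=D_iu_i$ and $\eta_i=D_i(\tilde t_i-t_i)$. Using $D_i=\mu_iD_{i+1}$ and $\tilde u_i=\tilde\Delta_i-2\tilde t_i$, we obtain
\begin{align}
a_i&\geq a_{i+1}+\frac{a_{i+1}^2}{4D_{i+1}}-\eta_i\qquad\text{if } 0\leq t_{i+1}\leq3,\label{eq:a}\\
a_i'&\leq a_{i+1}'+2\eta_i+D_i\Delta_i\,|\chi_i''/\chi_i-1| .\label{eq:aprime}
\end{align}
Let $w_i=\max(a_i,a_i')$ and note that $D_i\Delta_i\leq3w_i$.

\paragraph{The noise.} We can generate the two trajectories from independent standard normal vectors $U_i,U_i'\in\R^n$ by
\[
X_i(x)=K_i(x,x)^{1/2}\,U_i,\qquad X_i(y)=K_i(x,x)^{1/2}\bigl((1-t_i)U_i+(\Delta_i-t_i^2)^{1/2}U_i'\bigr).
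\]
Condition on all of the $U_i$. This fixes all $\chi_i$ and $D_i$. The $\eta_i$ are then martingale differences for the filtration of the $U_i'$, the $w_i$ are predictable, and $\eta_i$ has conditional variance
\[
\frac{D_i^2(\Delta_i-t_i^2)}{n\chi_i}\leq\frac{3w_iD_i}{n\chi_i}.
\]
Let $s=n^{3/4}m^{1/4}$ and $\alpha_r=2^r/R$ for $r=0,1,\dots$. Suppose that $S\leq s$ and $\min_{i\in I}\chi_i\geq1/2$. The martingale with increments $\eta_i\mathbf 1\{w_i<2\alpha_r\}$, $i\in I$, then has variance at most $12\alpha_rs/n$. By Doob's inequality and a union bound, outside an event of probability $O(Rs/n)$,
\begin{equation}\label{eq:good}
\Bigl|\sum_{i\in I'}\eta_i\mathbf 1\{w_i<2\alpha_r\}\Bigr|\leq\frac{\alpha_r}{8}\qquad\text{for all $r$ and all intervals } I'\subset I .
\end{equation}
By \eqref{eq:tilt}, $\Pr(\cE,S>s)\leq(m/n)^{1/4}\log R$. By Markov's inequality, outside an event of probability $O(m/\sqrt n)$ we have $\sum_{i\in I}(|\chi_i-1|+|\chi_i''-1|)\leq1/48$. This implies $\min_{i\in I}\chi_i\geq1/2$ and
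\begin{equation}\label{eq:good2}
\sum_{i\in I}|\chi_i''/\chi_i-1|\leq\frac1{24}.
\end{equation}
The exceptional probabilities add up to at most $C_R(m^2/n)^{1/4}$. It remains to show that $\cE$, \eqref{eq:good} and \eqref{eq:good2} imply $\sum_{i\in I}1/D_i\leq108R$.

\paragraph{Backward induction.} On $\cE$ we have $a_\ell\geq1/R$ and $a_\ell'\leq0$. For $\ell-m\leq j\leq\ell$ let $W_j=\max_{j\leq i\leq\ell}w_i\geq1/R$. Choosing $r$ with $\alpha_r\leq W_j<2\alpha_r$ in \eqref{eq:good}, we see that the sum of the $\eta_i$ over any subinterval of $[j,\ell-1]$ is at most $W_j/8$ in absolute value. Summing \eqref{eq:aprime} gives $a_i'\leq 2W_j/8+3W_j/24<W_j/2$ for all $i\geq j$. Hence $W_j=\max_{i\geq j}a_i$.

We claim that $a_j\geq W_j/2$ and $0<t_j\leq3$ for all $j$. The first assertion implies the second, because it gives $t_j>0$ and $u_j\leq t_j$, so that $t_j^2\leq\Delta_j\leq3t_j$. The claim is clear for $j=\ell$. If it holds for all indices above $j$, then we may sum \eqref{eq:a} from $j$ up to the index at which $W_j$ is attained. This gives $a_j\geq7W_j/8$ and proves the claim.

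For each $r$, the indices $i$ with $\alpha_r\leq W_i<2\alpha_r$ form an interval $[j,k]$, if there are any. On it $a_i\geq\alpha_r/2$, and summing \eqref{eq:a} gives
\[
\frac{\alpha_r^2}{16}\sum_{i=j+1}^k\frac1{D_i}\leq a_j+\frac{W_j}{8}\leq3\alpha_r .
\]
Also $1/D_j=t_j/a_j\leq6/\alpha_r$. Therefore $\sum_{i\in I}1/D_i\leq54\sum_r1/\alpha_r=108R$.

\subsection{Proof of \eqref{eq:cubic}}\label{app:shared}
If $c=0$ then $D_i=d^{\ell-i}$ and the claim is clear. Otherwise let $y_i=\log(Q_i(x,x)/q)$ and $G(y)=\log f(e^y)$. Then
\[
y_{i+1}=G(y_i)+\log\lambda+\log\chi_{i+1},\qquad \mu_i=G'(y_i).
\]
The function $G$ is increasing, strictly convex and bounded below, with $G(0)=0$ and $G'(0)=1$. For some $\beta>0$ it satisfies $\beta\min(y^2,1)\leq G(y)-y\leq dy^2$.

Call a sequence \textit{fast} if each term is at least $G$ of the previous one. For $s\leq1$, a fast sequence has at most $1+1/(\beta s)$ terms in each of $[s,2s]$ and $[-2s,-s]$. Summing over dyadic $s$, we find a constant $A\geq1$, depending only on $d$, such that a fast sequence has at most $m/8$ terms with $A/m\leq|y|\leq1$. In the following, $m$ is large.

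\paragraph{The case $\log\lambda\geq(16A+1)/m^2$.} The sequence $(y_i)_{i\in I}$ is fast and its increments are at least $16A/m^2$. At most $m/8+1$ of its terms lie in $[-A/m,A/m]$. Only $O(1)$ terms lie below $-1$, because $G$ is bounded below and the increments there are at least $\beta$. So the last $\lceil m/2\rceil$ terms exceed one, and $S\geq G'(1)^{m/2}>m^3$.

\paragraph{The case $\log\lambda<(16A+1)/m^2$.} Now $y_{i+1}\leq G(y_i)+\epsilon$ within $I$, where $\epsilon=(16A+2)/m^2$. Let $J=\lceil216R\rceil$. One of the last $J$ indices of $I$ has $D_i\geq2$. Hence some $j\geq\ell-J$ has $\mu_j\geq2^{1/J}$, and so $y_j\geq\delta$ for a constant $\delta\in(0,1)$ that depends only on $d$ and $R$.

Define a backward orbit by $w_0=\delta$ and $G(w_{k+1})=w_k-\epsilon$, for as long as $w_k\geq0$ and $k\leq m/2$. By monotonicity, $y_{j-k}\geq w_k$. The steps
\[
s_k=w_k-w_{k+1}=\epsilon+G(w_{k+1})-w_{k+1}
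\]
are positive, and $s_0\geq\delta-G^{-1}(\delta)>0$. Convexity gives
\[
G'(w_k)\geq\frac{G(w_k)-G(w_{k+1})}{w_k-w_{k+1}}=\frac{s_{k-1}}{s_k},
\qquad\text{and therefore}\qquad
D_{j-k}\geq D_j\frac{s_0}{s_k}\geq\frac{s_0}{108R\,s_k}.
\]
If $0\leq w_k\leq A/m$ then $-2\epsilon\leq w_{k+1}\leq A/m$, so $s_k=O(m^{-2})$ and $D_{j-k}$ is at least a constant times $m^2$. Read in reverse, $(w_k)$ is fast, so it falls below $A/m$ within $m/8$ steps. Its first value there is at least $G^{-1}(A/m-\epsilon)\geq A/(2m)$. With steps of size $O(m^{-2})$, it stays in $[0,A/m]$ for at least a constant times $m$ indices $k\leq m/2$. Summing over these indices gives $S>\kappa m^3$.

\section{Further Results for Layer-Dependent Hyperparameters}\label{app:further}

\subsection{Bounded Width}\label{app:bounded}
Fix $n$ and $R$. We show that $\Pr(\cE)\to0$, uniformly over the hyperparameters and over $x,y\neq0$. Let $\chi_i'=Q_i(y,y)/K_i(y,y)$, let $\chi_i''$ be as in Appendix \ref{app:sep}, and put $\omega_i=|\log\chi_i|+|\log\chi_i'|+|\log\chi_i''|$. Write $\bar K_i$ and $\bar Q_i$ for the larger of the values at $(x,x)$ and $(y,y)$, and let
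\[
p_i=\frac{\bar Q_i}{\bar Q_i+c_{i+1}},\qquad \Gamma_i=\frac{K_i(x,x)+K_i(y,y)-2K_i(x,y)}{\bar K_i}\leq4 .
\]
Vectors $v,v'$ of Euclidean norm at most $\rho$ satisfy $\|v^{\otimes d}-v'^{\otimes d}\|\leq d\rho^{d-1}\|v-v'\|$. We apply this to $(X_i(x)/\sqrt n,\sqrt{c_{i+1}})$ and $(X_i(y)/\sqrt n,\sqrt{c_{i+1}})$ and get
\[
\Gamma_{i+1}\leq d^2\,\frac{|X_i(x)-X_i(y)|^2}{\bar Q_i+c_{i+1}}\leq d^2p_ie^{\omega_i}\Gamma_i .
\]
On $\cE$ we have $\Gamma_\ell=\Delta_\ell\geq t_\ell^2\geq R^{-2}$. Let $\gamma_i=\omega_i+\log(1/p_i)$. Taking logarithms and using the law of large numbers, we find a constant $C$ such that $\sum_{i=1}^{\ell-1}\gamma_i\leq C(\ell-1)$ on $\cE$, apart from an event whose probability tends to zero uniformly. In that case the numbers $H_k=\sum_{i=k}^{\ell-1}d^{k-i}\gamma_i$ sum to at most $2C(\ell-1)$, so at least half of them are at most $4C$.

Put $H=4C+2\log R+1$. Call $k$ \textit{pivotal} for $x$ if $K_\ell(x,x)\leq R$ holds but fails once $\chi_k$ is multiplied by $e^H$, and likewise for $y$ and $\chi_k'$. We claim that, on $\cE$, every $k$ with $H_k\leq4C$ is pivotal for the input that attains $\bar K_k$. Multiply the variance of this input at layer $k$ by $e^H$, let $\hat K_i$, $i\geq k$, be the resulting variances, and let $\delta_i=\log(\hat K_i/\bar K_i)$. Then $\delta_k=H$ and
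\[
\delta_{i+1}\geq d\log\frac{e^{\delta_i-\omega_i}\bar Q_i}{\bar Q_i+c_{i+1}}=d(\delta_i-\gamma_i).
\]
Hence $\delta_\ell\geq d^{\ell-k}(H-H_k)>2\log R$ and $\hat K_\ell>R$, as claimed.

On the other hand, pivotal indices are rare. Let $\psi$ be the density of the law of $e^H\chi_1$ with respect to the law of $\chi_1$. By monotonicity, the expected number of pivotal indices for $x$ is
\[
E\Bigl(\mathbf 1\{K_\ell(x,x)\leq R\}\sum_{k=1}^{\ell-1}(1-\psi(\chi_k))\Bigr)\leq E\Bigl|\sum_{k=1}^{\ell-1}(1-\psi(\chi_k))\Bigr|=o(\ell),
\]
by the law of large numbers in $L^1$. The same bound holds for $y$. By Markov's inequality, the probability of having $(\ell-1)/2$ pivotal indices tends to zero uniformly, and so does $\Pr(\cE)$.

\subsection{A Tuning for $n/\ell^3\to\infty$}\label{app:construct}
Choose $N=d^r\leq\ell^2$ with $\ell/N\to0$ and $N^2\ell/n\to0$. As functions of $t=\langle x,y\rangle$, we use the kernel $f(1+(t-1)/N)$ in the first layer, the kernel $f(t)$ in layers $2,\dots,\ell-r$, and the kernel $t^d$ in the last $r$ layers. All three are of the form $\sigma^2(t+c)^d$ with $c\geq0$.

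Fix finitely many inputs. For each pair put $e_0=\langle x,y\rangle-1$ and $e_k=N(Q_k(x,y)-1)$ for $1\leq k\leq\ell-r$. Up to the first time that $|e_k-e_0|>1$ for some pair,
\[
e_{k+1}=e_k+O(1/N)+N\bigl(Q_{k+1}(x,y)-K_{k+1}(x,y)\bigr).
\]
The error terms sum to $O(\ell/N)$, and by \eqref{eq:cov} the stopped martingale has variance $O(N^2\ell/n)$. Doob's inequality gives $e_{\ell-r}\to e_0$, and hence $N\log Q_{\ell-r}(x,y)\to e_0$, in probability.

In the remaining layers, as long as the entries are positive,
\[
d^{\ell-k}\log K_k=N\log Q_{\ell-r}+\sum_{i=\ell-r+1}^{k-1}d^{\ell-i}\log\frac{Q_i}{K_i}.
\]
Stop at the first $k$ at which $K_k\notin[e^{-|e_0|-1},e^{|e_0|+1}]$ for some pair. By \eqref{eq:cov}, the sum of the terms $d^{\ell-i}|Q_i/K_i-1|$ before that time has mean $O(N/\sqrt n)\to0$. So, with probability tending to one, the stopping does not occur, and $K_\ell(x,y)\to\exp(\langle x,y\rangle-1)$ in probability. This proves part (iii) of Theorem \ref{thm:width}.

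\end{document}
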